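# The exact asymptotic error of the half-region depth for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost sure limit of the uniform distance between the sample and the population half-region depth is determined for independent observations from an arbitrary distribution of continuous curves. The distance is taken over all continuous curves, and no regularity condition is imposed. The limit is a constant in $[0,1/2]$, given by a formula that involves only the distribution and the pointwise order. This yields a necessary and sufficient condition for uniform consistency. When all marginal distributions are continuous, the limit equals the largest jump of the population depth, for every stationary ergodic sample. The Gaussian distributions with a uniformly consistent depth are characterized, and the limit is computed in closed form in two models.

*Keywords:* Functional data; Data depth; Uniform consistency; Empirical processes; Gaussian processes

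## 1. Introduction

Depth functions rank observations from the most central to the most outlying, and several have been designed for curves (see Fraiman and Muniz, 2001; López-Pintado and Romo, 2009, 2011). The half-region depth of López-Pintado and Romo (2011) assigns to a curve the smaller of two probabilities: that a random curve stays below it, and that a random curve stays above it. Their main result, Theorem 3, states that the sample depth is uniformly consistent on equicontinuous sets whenever narrow bands have uniformly small probability (their condition C1).

Kuelbs and Zinn (2015) found a gap in the proof. They established uniform consistency on sets whose intersections with closed balls are compact, for processes shifted by an independent random constant whose density is absolutely continuous with an integrable derivative. Gijbels and Nagy (2015) gave counterexamples and sufficient conditions for the consistency of non-integrated depths, including the half-region depth. The general Glivenko–Cantelli criteria of Steele (1978) and Talagrand (1987) apply to each of the two probabilities separately. They provide neither a necessary condition for the consistency of the minimum nor the size of the error when consistency fails.

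In this paper we show that, for independent observations from any distribution $P$ of continuous curves, the uniform error over the whole space converges almost surely to an explicit constant $\Delta(P)$. The depth is uniformly consistent, on the whole space or equivalently on every equicontinuous set, if and only if $\Delta(P)=0$. If the marginals are continuous, $\Delta(P)$ is the largest jump of the population depth, so uniform consistency is equivalent to continuity of the depth.

Our lower bounds use the envelope of a subsample, as the convex hull is used in the classical counterexample for convex sets. The general upper bound passes to weak limits of subsamples and keeps the supports of their densities. This device is used for independent sets in graph limits (see Hladký and Rocha, 2020). The bound in terms of jumps adapts the continuity-set argument of Billingsley and Topsøe (1967).

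Section 2 defines $\Delta(P)$, and the main theorem is proved in Section 3. In Section 4 the error is related to the jumps of the depth. Gaussian processes are treated in Section 5, and Section 6 contains examples.

## 2. Hulls of a set of curves

Let $C(I)$ be the space of continuous functions on a compact interval $I$, with the supremum norm. The inequalities $x\le y$ and $x<y$ are required to hold at every point of $I$, and $\vee$, $\wedge$ denote pointwise maxima and minima. For a Borel probability measure $Q$ on $C(I)$, put

$$L_x=\{y:y\le x\},\qquad U_x=\{y:y\ge x\},\qquad S(x,Q)=\min\{Q(L_x),Q(U_x)\}.$$

Unless otherwise stated, $X,X_1,X_2,\ldots$ are independent with distribution $P$, and $P_n$ is the empirical measure of $X_1,\ldots,X_n$. The population and sample half-region depths are $S_H=S(\cdot,P)$ and $S_{n,H}=S(\cdot,P_n)$. We study

$$D_n(E)=\sup_{x\in E}|S_{n,H}(x)-S_H(x)|,\qquad D_n=D_n(C(I)).$$

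Almost sure statements are proved on measurable events of probability one, so measurability of these suprema is not needed.

**Definition 1.** The lower hull $A^\downarrow$ of a Borel set $A\subset C(I)$ is the set of curves $y$ such that, for some $k\ge1$,

$$P(X_1,\ldots,X_k\in A,\ y\le X_1\vee\cdots\vee X_k)>0.$$

The upper hull $A^\uparrow$ is defined in the same way with $y\ge X_1\wedge\cdots\wedge X_k$. We write $A\preceq B$ if $P(X_1\in A,\ X_2\in B,\ X_1\not\le X_2)=0$.

The hulls are Borel sets by Fubini's theorem, and they increase with $A$. A hull can have smaller probability than the set that generates it.

**Definition 2.** The defect of $P$ is

$$\Delta(P)=\sup_{A\preceq B}\Big[\min\{P(A),P(B)\}-\min\{P(A^\downarrow),P(B^\uparrow)\}\Big],\tag{1}$$

where $A$ and $B$ are Borel sets.

**Proposition 1.** *For every $P$, $0\le\Delta(P)\le1/2$.*

**Proof.** Empty sets give the value $0$ in (1). Suppose that $A\preceq B$ and that both sets have probability greater than $1/2$. Then $P(A\cap B)>0$, and two independent curves in $A\cap B$ coincide almost surely. Hence $A\cap B$ contains a curve $c$ with $P(\{c\})>0$. Almost every $a\in A$ and $b\in B$ satisfy $a\le c\le b$, so $P(A^\downarrow)\ge P(A)$ and $P(B^\uparrow)\ge P(B)$. Such a pair contributes at most $0$, and any other pair contributes at most $1/2$. □

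The lower hull describes the curves that are eventually covered by the envelope of a subsample.

**Lemma 1.** *Let $P(A)>0$, and let $m_n$ be the pointwise maximum of those of $X_1,\ldots,X_n$ that belong to $A$. Almost surely, $m_n$ is defined for large $n$ and $P(L_{m_n})\uparrow P(A^\downarrow)$.*

**Proof.** Fix $y\in A^\downarrow$ and take $k$ as in Definition 1. Almost surely one of the consecutive disjoint blocks of $k$ observations lies in $A^k$ and has a maximum above $y$. Thus $y\le m_n$ eventually. If $y\notin A^\downarrow$, the event that $y\le m_n$ for some $n$ is a countable union of null events. By Fubini's theorem, almost surely the increasing union $\bigcup_nL_{m_n}$ differs from $A^\downarrow$ by a $P$-null set. □

## 3. Limit of the uniform error

Let $P_n'$ be the empirical measure of a second sample $X_1',\ldots,X_n'$ from $P$, independent of the first. The following lemma controls subsamples chosen after the data have been seen.

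**Lemma 2.** *Let $\mathcal G$ be a countable collection of sets, each a Borel subset of some power $C(I)^k$. On an event of probability one, the following holds. Let $n_j\to\infty$, and for $s=1,\ldots,r$ let $\mu_j^s$ be measures, each bounded above by one of $P_{n_j}$, $P'_{n_j}$ or $P$. Then there are Borel functions $f_s:C(I)\to[0,1]$ and a subsequence along which $\mu_j^s(C(I))\to\int f_s\,dP$ and*

$$(\mu_j^{s_1}\times\cdots\times\mu_j^{s_k})(G)\longrightarrow\int_G f_{s_1}(y_1)\cdots f_{s_k}(y_k)\,dP^k\tag{2}$$

*for every $G\in\mathcal G$ with $G\subset C(I)^k$ and all $s_1,\ldots,s_k$.*

**Proof.** Put $M_n=(P_n+P_n'+P)/3$. This is the average of the independent random measures $\nu_i=(\delta_{X_i}+\delta_{X_i'}+P)/3$, each with mean $P$. For a Borel set $V\subset C(I)^k$,

$$M_n^k(V)=n^{-k}\sum_{i_1,\ldots,i_k}(\nu_{i_1}\times\cdots\times\nu_{i_k})(V).$$

Terms with distinct indices have mean $P^k(V)$, so $|EM_n^k(V)-P^k(V)|\le k^2/n$. Changing one pair $(X_i,X_i')$ changes $M_n^k(V)$ by at most $k/n$. The bounded differences inequality gives

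$$P(|M_n^k(V)-EM_n^k(V)|>\varepsilon)\le2e^{-2n\varepsilon^2/k^2}.$$

By the Borel–Cantelli lemma, $M_n^k(V)\to P^k(V)$ almost surely.

Let $\mathcal A$ be a countable algebra generating the Borel sets of $C(I)$, and let $\mathcal A_k$ be the algebra of finite unions of $k$-fold products of its members. We work on the event where $P_n(C)\to P(C)$ and $P_n'(C)\to P(C)$ for all $C\in\mathcal A$, and where

$$M_n^k(G\triangle H)\to P^k(G\triangle H)$$

for all $k$, all $G\in\mathcal G$ contained in $C(I)^k$ and all $H\in\mathcal A_k$. This event has probability one.

A diagonal argument gives a subsequence along which $\mu_j^s(C)$ has a limit $\mu^s(C)\le P(C)$ for all $s$ and all $C\in\mathcal A$. Each $\mu^s$ is finitely additive and dominated by $P$, hence countably additive on $\mathcal A$. Its Borel extension is still dominated by $P$, so it has a density $f_s$ with values in $[0,1]$.

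It follows that (2) holds with any $H\in\mathcal A_k$ in place of $G$. Replacing $G$ by $H$ changes the left side of (2) by at most $3^kM_{n_j}^k(G\triangle H)$, and the right side by at most $P^k(G\triangle H)$. Since $H$ can be chosen to make $P^k(G\triangle H)$ arbitrarily small, (2) follows. □

We can now prove the main result. Its second limit shows that the asymptotic error can be estimated consistently by splitting the sample.

**Theorem 1.** *For every Borel probability measure $P$ on $C(I)$ and independent observations,*

$$\sup_{x\in C(I)}|S_{n,H}(x)-S_H(x)|\xrightarrow{a.s.}\Delta(P)
\quad\text{and}\quad
\sup_{x\in C(I)}|S(x,P_n)-S(x,P_n')|\xrightarrow{a.s.}\Delta(P).$$

*Moreover, for each $\varepsilon>0$ there is a compact set $E\subset C(I)$ such that $\liminf_nD_n(E)\ge\Delta(P)-\varepsilon$ almost surely.*

**Proof.** We begin with the upper bound. Work on the event of Lemma 2 for the collection formed by

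$$G_0=\{(a,b):a\not\le b\},$$

$$G_k^-=\{(y,a_1,\ldots,a_k):y\le a_1\vee\cdots\vee a_k\},\qquad
G_k^+=\{(y,b_1,\ldots,b_k):y\ge b_1\wedge\cdots\wedge b_k\},$$

for $k\ge1$. Let $n_j\to\infty$, let $x_j\in C(I)$ be arbitrary, and let each of $(Q_j)$ and $(R_j)$ be one of the sequences $(P_{n_j})$, $(P'_{n_j})$ or $(P)$. It suffices to show that, along a subsequence,

$$\lim_j\,[S(x_j,Q_j)-S(x_j,R_j)]\le\Delta(P).\tag{3}$$

Apply Lemma 2 to four measures: the restrictions of $Q_j$ to $L_{x_j}$ and to $U_{x_j}$, and the restrictions of $R_j$ to the complements $L_{x_j}^c$ and $U_{x_j}^c$. Call the limiting densities $f,g,\varphi,\psi$, in this order. Set $A=\{f>0\}$ and $B=\{g>0\}$. Then

$$\lim_jS(x_j,Q_j)=\min\Big\{\int f\,dP,\int g\,dP\Big\}\le\min\{P(A),P(B)\}.$$

The set $L_{x_j}\times U_{x_j}$ does not meet $G_0$. By (2), $\int_{G_0}f(a)g(b)\,dP^2=0$, so $A\preceq B$.

Similarly, $L_{x_j}^c\times L_{x_j}^k$ does not meet $G_k^-$, because a maximum of curves below $x_j$ is below $x_j$. Hence, for every $k$,

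$$\int\varphi(y)\Big[\int \mathbf 1\{y\le a_1\vee\cdots\vee a_k\}\,f(a_1)\cdots f(a_k)\,dP^k\Big]dP(y)=0.$$

The inner integral is positive for some $k$ exactly when $y\in A^\downarrow$. Thus $\varphi=0$ almost everywhere on $A^\downarrow$, and

$$\lim_jR_j(L_{x_j})=1-\int\varphi\,dP\ge P(A^\downarrow).$$

The sets $G_k^+$ give $\lim_jR_j(U_{x_j})\ge P(B^\uparrow)$ in the same way. This proves (3).

For the lower bound, assume $\Delta(P)>0$ and take $0<\varepsilon<\Delta(P)$. Choose $A\preceq B$ for which the bracket in (1) exceeds $\Delta(P)-\varepsilon/2$. After reflecting the curves if necessary, suppose that $P(A^\downarrow)\le P(B^\uparrow)$. Choose a compact $K\subset A$ with $P(K)>P(A)-\varepsilon/2>0$, and let $m_n$ be the maximum of the observations in $K$.

Finite maxima of elements of $K$ share a bound and a modulus of continuity, so their closure $E$ is compact. Almost surely, every observation in $B$ lies above every observation in $K$. Therefore

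$$S_{n,H}(m_n)\ge\min\{P_n(K),P_n(B)\}.$$

On the other hand, Lemma 1 gives

$$S_H(m_n)\le P(L_{m_n})\le P(K^\downarrow)\le P(A^\downarrow).$$

By the strong law, $\liminf_nD_n(E)\ge\Delta(P)-\varepsilon$ almost surely.

Finally, Hoeffding's inequality, applied conditionally on the first sample, and the Borel–Cantelli lemma give $P_n'(L_{m_n})-P(L_{m_n})\to0$ almost surely. The same lower bound therefore holds for the two-sample distance. Letting $\varepsilon\downarrow0$ along a sequence completes the proof. □

Since compact sets are equicontinuous, we obtain the exact condition under which the conclusion of Theorem 3 of López-Pintado and Romo (2011) holds.

**Corollary 1.** *For every $P$ and independent observations, the following statements are equivalent.*

(a) *$D_n(E)\to0$ almost surely for every equicontinuous set $E$.*

(b) *$D_n\to0$ almost surely.*

(c) *$\min\{P(A^\downarrow),P(B^\uparrow)\}\ge\min\{P(A),P(B)\}$ whenever $A\preceq B$.*

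## 4. The error and the jumps of the depth

Define

$$S_H^\circ(x)=\min\{P(X<x),P(X>x)\},\qquad J(x)=S_H(x)-S_H^\circ(x).$$

Write $J^*(E)=\sup_{x\in E}J(x)$ and $J^*=J^*(C(I))$.

Suppose that $Q_n\to P$ weakly and $x_n\to x$. For $\delta>0$ and large $n$, the set $L_{x_n}$ lies between the open set $\{y<x-\delta\}$ and the closed set $L_{x+\delta}$, and similarly for $U_{x_n}$. The portmanteau theorem gives

$$S_H^\circ(x)\le\liminf_nS(x_n,Q_n)\le\limsup_nS(x_n,Q_n)\le S_H(x).\tag{4}$$

Also, $S_H(x-\delta)\le P(X<x)$ and $S_H(x+\delta)\le P(X>x)$. Thus $J(x)$ is the jump of $S_H$ at $x$, that is, the difference between its upper and lower limits there. In particular, $S_H$ is continuous at $x$ if and only if $J(x)=0$.

The next lemma handles sequences of curves that have no convergent subsequence.

**Lemma 3.** *Let $Q_n\to P$ weakly, and suppose that $S(x_n,Q_n)>\varepsilon>0$ for all $n$. There are curves $l\le u$ in $C(I)$ and a subsequence along which*

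$$\limsup_nS(x_n,Q_n)\le\min\{P(L_l),P(U_u)\}+\varepsilon$$

*and, for every $\delta>0$, eventually $l-\delta\le x_n\le u+\delta$.*

**Proof.** By Prokhorov's theorem there is a compact $K$ with $Q_n(K)\ge1-\varepsilon$ for all $n$. The sets $K\cap L_{x_n}$ and $K\cap U_{x_n}$ are nonempty. Let $l_n$ be the pointwise supremum of the first and $u_n$ the pointwise infimum of the second. Then $l_n\le x_n\le u_n$.

The curves $l_n$ and $u_n$ inherit the bound and the modulus of continuity of $K$. Along a subsequence they converge uniformly to curves $l\le u$. Since

$$Q_n(L_{x_n})\le Q_n(L_{l_n})+\varepsilon,\qquad Q_n(U_{x_n})\le Q_n(U_{u_n})+\varepsilon,$$

the result follows from the portmanteau theorem, as in (4). □

**Theorem 2.** *Let $X_1,X_2,\ldots$ be a stationary ergodic sequence with common distribution $P$.*

(a) *Almost surely, $\limsup_nD_n\le J^*$. In particular, $\Delta(P)\le J^*$.*

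(b) *If $X(t)$ has a continuous distribution for every $t\in I$, then $D_n\to J^*$ almost surely. In this case $\Delta(P)=J^*$, and the depth is uniformly consistent on $C(I)$ if and only if $S_H$ is continuous.*

**Proof.** (a) By the ergodic theorem, $P_n\to P$ weakly on an event of probability one. On this event, let $n_j\to\infty$, let $(Q_j,R_j)$ be $(P_{n_j},P)$ or $(P,P_{n_j})$, and suppose that

$$S(x_j,Q_j)-S(x_j,R_j)\to d>0.$$

Apply Lemma 3 to $(Q_j)$ with $0<\varepsilon<d$. Along the resulting subsequence, the portmanteau theorem also gives

$$\liminf_jR_j(L_{x_j})\ge P(X<l)\ge S_H^\circ(l),\qquad
\liminf_jR_j(U_{x_j})\ge P(X>u)\ge S_H^\circ(u).$$

As $l\le u$, the number $\min\{P(L_l),P(U_u)\}$ exceeds neither $S_H(l)$ nor $S_H(u)$. Hence $d\le\max\{J(l),J(u)\}+\varepsilon\le J^*+\varepsilon$, which proves the first assertion. The second follows from Theorem 1.

(b) Fix $x$ with $J(x)>0$, and assume by symmetry that $S_H^\circ(x)=P(X<x)$. Let $m_n$ be the maximum of the observations in $L_x$. Let $z_n\in C(I)$ be any curve such that

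$$m_n\le z_n\le x,\qquad z_n(t)=x(t)\ \text{ only if }\ m_n(t)=x(t).\tag{5}$$

One choice is $z_n=m_n$. We have $P_n(L_{z_n})\ge P_n(L_x)$ and $P_n(U_{z_n})\ge P_n(U_x)$. Therefore $\liminf_nS_{n,H}(z_n)\ge S_H(x)$ almost surely.

For a curve $y\le x$ that touches $x$, let $\tau(y)$ be the last point of contact. This is a Borel function of $y$. For fixed $y$, continuity of the marginals shows that almost surely no $X_i$ meets $x$ at $\tau(y)$. By Fubini's theorem, almost surely this holds for $P$-almost every such $y$. For these curves, (5) gives $z_n(\tau(y))<y(\tau(y))$, so $y\notin L_{z_n}$. Consequently,

$$S_H(z_n)\le P(L_{z_n})\le P(X<x)=S_H^\circ(x),$$

and

$$\liminf_n\,[S_{n,H}(z_n)-S_H(z_n)]\ge J(x)\quad\text{almost surely}.\tag{6}$$

Apply this to a sequence of curves whose jumps tend to $J^*$, and use (a). □

Theorems 1 and 2(a) hold, with the same proofs, when $I$ is replaced by any compact metric space. We use this in Section 5.

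The argument also applies to the Hölder classes considered by López-Pintado and Romo (2011). For $0<\alpha\le1$, let $Lip_{\alpha,c}$ be the set of curves satisfying $|x(s)-x(t)|\le c|s-t|^\alpha$ for all $s,t\in I$.

**Proposition 2.** *Under the assumptions of Theorem 2(b), for every $c>0$, almost surely*

$$\sup_{c'<c}J^*(Lip_{\alpha,c'})\le\liminf_nD_n(Lip_{\alpha,c})\le\limsup_nD_n(Lip_{\alpha,c})\le J^*(Lip_{\alpha,c}).$$

*Hence the depth is uniformly consistent on $Lip_{\alpha,c}$ for all $c$ if and only if $S_H$, as a function on $C(I)$, is continuous at every $\alpha$-Hölder curve.*

**Proof.** Let $x_j\in Lip_{\alpha,c}$ and $n_j\to\infty$. If $\|x_j\|_\infty\to\infty$ along a subsequence, both depths tend to zero along it, by tightness and the inequality $S(x,Q)\le Q(\|y\|_\infty\ge\|x\|_\infty)$. Otherwise a subsequence converges to some $x\in Lip_{\alpha,c}$, and (4) bounds the limiting error by $J(x)$.

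For the lower bound, take $x\in Lip_{\alpha,c'}$ with $J(x)>0$. With $m_n$ as in the preceding proof, put

$$z_n(t)=x(t)-\min_{s\in I}\{x(s)-m_n(s)+(c-c')|t-s|^\alpha\}.$$

This curve belongs to $Lip_{\alpha,c}$ and satisfies (5), so (6) applies. □

A positive asymptotic error does not affect the maximal depth or a well-separated deepest curve.

**Proposition 3.** *Let the sample be stationary and ergodic with arbitrary common distribution $P$, and put $s^*=\sup_xS_H(x)$. Almost surely, $\sup_xS_{n,H}(x)\to s^*$, and every sequence $(x_n)$ with $S_{n,H}(x_n)\to s^*$ satisfies*

$$\operatorname{dist}(x_n,\{S_H\ge s^*-\varepsilon\})\to0\quad\text{for all }\varepsilon>0.$$

*In particular, $x_n\to x^*$ if $\sup_{\|x-x^*\|_\infty\ge\delta}S_H(x)<s^*$ for every $\delta>0$.*

**Proof.** Pointwise consistency along a maximizing sequence gives $\liminf_n\sup_xS_{n,H}(x)\ge s^*$. Suppose that $S_{n,H}(x_n)\to s>0$ along a subsequence, and let $0<\varepsilon<s$. Lemma 3 gives $l\le u$ such that every curve between $l$ and $u$ has population depth at least $s-\varepsilon$. Thus $s\le s^*$. Along a further subsequence, $x_n$ is at distance tending to zero from $(x_n\vee l)\wedge u$, which lies between $l$ and $u$. This proves the second assertion when $\varepsilon<s^*$, and it is trivial when $\varepsilon\ge s^*$. □

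## 5. Gaussian processes

Theorem 2(b) does not cover a Gaussian process whose variance vanishes at some point, but formula (1) does. Let $X$ be a Gaussian random element of $C(I)$ with mean $\mu$ and standard deviation function $\sigma\not\equiv0$. On $T=\{t:\sigma(t)>0\}$ define

$$Z(t)=\frac{X(t)-\mu(t)}{\sigma(t)},\qquad d(s,t)=\|Z(s)-Z(t)\|_2,$$

where $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

We use two standard facts (Boucheron et al., 2013, Theorems 5.8 and 13.4). Let $M$ be the supremum of a countable centered Gaussian family with variances at most $v^2$, and suppose that $EM<\infty$. Then

$$P(|M-EM|\ge r)\le2e^{-r^2/(2v^2)},\tag{7}$$

and, by Sudakov's inequality, the family is relatively compact in $L^2$. The oscillation argument below is due to Itô and Nisio (1968).

**Theorem 3.** *For a Gaussian distribution, $\Delta(P)=0$ if and only if either $P(X\le\mu)=0$ or the paths of $Z$ are almost surely uniformly continuous on $(T,d)$.*

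**Proof.** Translation does not change $\Delta(P)$, so take $\mu=0$ and put $p=P(X\le0)$. Since $(X_1-X_2)/\sqrt2$ has distribution $P$, we have $P(X_1\le X_2)=p$. If $p=0$, then $A\preceq B$ forces $P(A)P(B)=0$, and $\Delta(P)=0$.

Assume from now on that $p>0$. Almost surely $X$ vanishes off $T$, and $Z$ is continuous on $T$ in the usual topology, both pathwise and in $L^2$. We may therefore restrict $t$ to a countable dense subset of $T$. By (7), the expected maxima of $Z$ over finite sets are bounded by $\sqrt{2\log(2/p)}$. Hence $E\sup_tZ(t)<\infty$, and the $L^2$ closure $K$ of $\{Z(t)\}$ is compact. Each $\kappa\in K$ is a standard normal variable and a measurable function of $X$.

Suppose first that $Z$ is almost surely uniformly continuous. It then extends to a random element $\bar Z$ of $C(K)$, with $\bar Z(\kappa)=\kappa$ almost surely for each $\kappa$. On a set of probability one, $X$ and $\bar Z$ determine each other measurably, and this correspondence preserves the order relations in Definition 1. Their distributions thus have the same defect.

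Let $\eta$ be the element of minimal norm in the closed convex hull of $K$. If $\eta=0$, compactness gives a probability measure $\rho$ on $K$ with $\int\bar Z\,d\rho=0$ almost surely. On $\{X\le0\}$ the function $\bar Z$ would then vanish on the support of $\rho$. This has probability zero, contradicting $p>0$.

Thus $\eta\ne0$, and minimality gives $h(\kappa):=E(\eta\kappa)/E\eta^2\ge1$ on $K$. Write $\bar Z=\eta h+R$, where $R$ is independent of $\eta$. For $u\in C(K)$, both $\max(\bar Z-u)$ and $\min(\bar Z-u)$ are strictly increasing in $\eta$ when $R$ is fixed. Each is therefore zero with probability zero. So the distribution of $\bar Z$ has $J^*=0$, and Theorem 2(a) gives $\Delta(P)=0$.

Suppose now that $Z$ is not almost surely uniformly continuous. For $\kappa\in K$, put

$$\omega_r(\kappa)=\sup\{Z(t)-\kappa:\ \|Z(t)-\kappa\|_2<r\}.$$

By (7), as $r\downarrow0$ this decreases almost surely to the constant $\omega(\kappa)=\lim_{r\downarrow0}E\omega_r(\kappa)\ge0$.

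We claim that $\omega(\kappa)>0$ for some $\kappa$. Otherwise, given $\varepsilon>0$, cover $K$ by finitely many open balls with centers $\kappa_i$ and radii $r_i/2$, where $E\omega_{r_i}(\kappa_i)\le\varepsilon$. Consider the modulus of continuity of $Z$ inside the ball with center $\kappa_i$ and radius $r_i$. Its limit at zero is almost surely constant by (7). By symmetry, this constant is at most $2E\omega_{r_i}(\kappa_i)\le2\varepsilon$. Any two sufficiently close points lie in one of these larger balls. Since $\varepsilon$ is arbitrary, $Z$ would be almost surely uniformly continuous, which proves the claim.

Fix $\kappa$ with $c=\omega(\kappa)>0$. Take $A=L_0$ and $B=U_0$, so that $A\preceq B$ and $P(A)=P(B)=p$. Let $b\le0$ be the essential supremum of $\kappa$ on $\{X\in A\}$. Choose indices $t_j$, measurably as functions of $X$, that correspond to points of $K$ within distance $2^{-j}$ of $\kappa$ and satisfy $Z(t_j)\to\kappa(X)+c$ almost surely.

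Let $Z_i$ be the standardized version of an independent copy $X_i$. Conditioning on $X$ and using the Borel–Cantelli lemma gives $Z_i(t_j)\to\kappa(X_i)$ almost surely. Thus, almost surely, the conditions $X_1,\ldots,X_k\in A$ and $X\le X_1\vee\cdots\vee X_k$ imply

$$X\in A\quad\text{and}\quad\kappa(X)+c\le\max_i\kappa(X_i)\le b.$$

By Fubini's theorem and the definition of $b$,

$$P(A^\downarrow)\le P(X\in A,\ \kappa(X)\le b-c)<p.$$

Hence $\Delta(P)>0$. □

## 6. Examples

Throughout this section $I=[0,1]$ and the observations are independent.

### 6.1. Random parabolas

Let $X(t)=V-(t-\theta)^2$, where $\theta$ is uniform on $[0,1]$ and $V$ is independent of $\theta$, with $P(V=2)=q$, $P(V=0)=1-q$ and $0<q<1$. Since $X(1)-X(0)=2\theta-1$, a band of width $\gamma$ has probability at most $\gamma$. Condition C1 therefore holds.

Let $A$ and $B$ be the sets of parabolas with $V=0$ and $V=2$, respectively. Then $A\preceq B$. A parabola in $A$ attains zero only at its vertex, so it lies below a finite maximum of members of $A$ only if it is one of them. No member of $B$ lies below such a maximum. Hence $P(A^\downarrow)=0$.

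Distinct parabolas with the same value of $V$ cross. Thus, if $A'\preceq B'$ and both sets have positive probability, then $A'\subset A$ and $B'\subset B$ up to null sets. It follows that

$$D_n\xrightarrow{a.s.}\Delta(P)=\min\{q,1-q\}.$$

The envelopes of the observations in $A$ belong to $Lip_{1,2}$, so $D_n(Lip_{1,2})$ has the same limit. In particular, C1 is not sufficient for uniform consistency on equicontinuous sets, and every value in $(0,1/2]$ is the defect of some distribution.

### 6.2. Brownian motion with a random starting point

Kuelbs and Zinn (2015) added a smooth random constant to Brownian motion to obtain a positive and consistent depth. We can now decide exactly which starting distributions give uniform consistency.

**Proposition 4.** *Let $X=V+W$, where $W$ is a standard Brownian motion and $V$ is independent of $W$. Then $\Delta(P)=0$ if and only if $V$ has no atoms or is almost surely constant. If $V=\pm a$ with equal probabilities, $a>0$, then*

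$$D_n\xrightarrow{a.s.}\Phi(a)-\tfrac12,$$

*where $\Phi$ is the standard normal distribution function.*

**Proof.** For independent Brownian motions, consider the event that $W\le W_1\vee\cdots\vee W_k$ on some interval $[0,\delta]$. By exchangeability at the times $1/m$ and Fatou's lemma, its probability is at most $k/(k+1)$. By Blumenthal's zero–one law it is zero. Hence

$$P\big(X(0)\ge\max_{i\le k}X_i(0),\ X\le X_1\vee\cdots\vee X_k\big)=0.\tag{8}$$

Suppose that $X\le X_1\vee\cdots\vee X_k\le x$ and that $X$ touches $x$. If the last contact time is positive, some $X_i$ must meet $x$ at that time, which has probability zero. If it is zero, (8) applies. Thus $P(L_x^\downarrow)\le P(X<x)$, and by symmetry $P(U_x^\uparrow)\le P(X>x)$. Since $L_x\preceq U_x$, we obtain $\Delta(P)\ge J(x)$ for every $x$.

If $V$ has no atoms, neither do $V+\max(W-x)$ and $V+\min(W-x)$. Then $J^*=0$, so $\Delta(P)=0$. If $V$ is constant, (8) gives $P(X_1\le X_2)=0$, and again $\Delta(P)=0$.

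In the remaining case we may assume by symmetry that $V$ has an atom $v$ with $P(V>v)>0$. Brownian paths are $1/3$-Hölder, so there is $c$ with $P(W(t)\le ct^{1/3}\text{ for all }t)>0$. Put

$$x_M(t)=v+ct^{1/3}-Mt.$$

By the Cameron–Martin theorem, $P(V=v,\ X\le x_M)>0$, so $P(X<x_M)<P(X\le x_M)$. As $M\to\infty$, we have $P(X<x_M)\to0$ and $\liminf_MP(X\ge x_M)\ge P(V>v)$. Therefore $J(x_M)>0$ for large $M$, and $\Delta(P)>0$.

Now let $V=\pm a$, and take

$$A=\{y:y(0)=-a,\ y\le0\},\qquad B=\{y:y(0)=a,\ y\ge0\}.$$

By the reflection principle both sets have probability $\Phi(a)-1/2$, and by (8), $P(A^\downarrow)=0$. Hence $\Delta(P)\ge\Phi(a)-1/2$.

Conversely, suppose that $S_H(x)>0$. By (8) with $k=1$, almost all paths in $L_x$ start at $-a$ and almost all paths in $U_x$ start at $a$. Log-concavity of Gaussian measures (Borell, 1974) gives

$$S_H(x)^2\le\tfrac14P(W\le a+x)\,P(W\le a-x)\le\tfrac14P(W\le a)^2=\big(\Phi(a)-\tfrac12\big)^2.$$

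Since $\Delta(P)\le J^*\le\sup_xS_H(x)$, the result follows from Theorem 1. □

When $V$ is constant, (8) shows that $x=X_1\vee\cdots\vee X_n$ has $P_n(L_x)=1$ and $P(L_x)=0$, although $\Delta(P)=0$. Consistency of the depth is thus strictly weaker than the Glivenko–Cantelli property of the half-regions.

### 6.3. Two Gaussian models

Let $\xi_0,\xi_1,\ldots$ be independent standard normal variables. For $X(t)=\xi_0t$, Theorem 3 gives $\Delta(P)=0$, whereas $J(0)=1/2$. A single discontinuous marginal is therefore enough to invalidate the identity in Theorem 2(b).

Next, take nonzero continuous functions $0\le\psi_k\le1/k$ with disjoint supports, and set

$$X=\sum_{k\ge1}\psi_k\Big(\xi_0+\frac{\xi_k}{\sqrt{\log(k+1)}}\Big).$$

The variables $\xi_k/\sqrt{\log(k+1)}$ are almost surely bounded and independent of $\xi_0$. Hence $X$ is continuous and $P(X\le0)>0$. The standardized values on the successive sets $\{\psi_k>0\}$ converge to $\xi_0$ in $L^2$, but their upper and lower limits are $\xi_0\pm\sqrt2$ almost surely. By Theorem 3, the depth is not uniformly consistent for this Gaussian process.

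## 7. Conclusions

For independent continuous curves, the uniform error of the sample half-region depth over the whole space always has an almost sure limit, given by (1). This replaces sufficient conditions for consistency by a necessary and sufficient one, and it measures the error when consistency fails. With continuous marginals, the limit is the largest jump of the depth and is the same for every stationary ergodic sample with the given distribution. We have not studied the speed of convergence to this limit. For a prescribed Hölder class we have obtained, in general, only the two-sided bounds of Proposition 2.
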